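# The Price of Locality for Spectral Clustering Objectives

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A user who selects a clustering algorithm by its properties needs to know which requirements can be met together. Suppose the user cares about an objective function whose exact minimizer lacks a desired property. An approximate minimizer with that property might serve just as well. A taxonomy that records only whether each property holds cannot tell the user if such a compromise exists.

Ackerman, Ben-David and Loker [1] introduced *locality* for their characterization of linkage-based clustering. It asks that any group of output clusters be returned again when the algorithm is run on those clusters alone. Their taxonomy, developed further in [2, 3], lists the common linkage-based and centroid-based methods as local, and ratio cut and normalized cut as not local. The last two entries concern exact minimizers. They leave open whether some local function comes within one percent of the optimum.

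We show that no constant factor is possible. On $n$ points, every local clustering function misses the optimal normalized cut by a factor $\Omega(n)$ in the worst case over the data and the number of clusters. The same holds for the ratio cut of weighted points. These bounds place no limit on running time, and they do not assume hierarchy, consistency or invariance under relabeling. They also cover randomized functions whose output distributions are local.

Within that randomized class, we show that the bound is tight up to a constant for weighted ratio cut, and up to a factor $O(\log n)$ for normalized cut. For unweighted ratio cut, we prove a lower bound of $\Omega(\sqrt n)$ for deterministic local functions.

We know of no earlier quantitative bound on the cost of locality for these objectives. The question is analogous to the price of hierarchy of Arutyunova and Röglin [5]. Our hard instances contain groups attached equally to many clusters, a device that Oveis Gharan and Trevisan [9, Example 1.10] use to limit partitions into expanders. Our upper bounds use the random rooted spanning forests studied by Avena and Gaudillière [6]. Duan and Roy [7] relate a Bayesian forest model to spectral clustering.

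## 2 Notation

A *data set* is a finite set $X$ with a symmetric similarity $w$, where $w(x,y)>0$ for $x\ne y$ and $w(x,x)=0$. A distance function $d$ gives one by a fixed rule such as $w=1/d$ or $w=e^{-d^2}$ on distinct points. A *weighted* data set also has masses $\mu(x)>0$. Subsets inherit $w$ and $\mu$.

Write $w(A,B)=\sum_{x\in A,y\in B}w(x,y)$, $\partial A=w(A,X\setminus A)$ and $\mathrm{vol}(A)=w(A,X)$. A *$k$-clustering* is a partition $C$ of $X$ into $k$ nonempty sets. Its ratio cut, weighted ratio cut and normalized cut are

$$\mathrm{RCut}(C)=\sum_{A\in C}\frac{\partial A}{|A|},\qquad \mathrm{WCut}(C)=\sum_{A\in C}\frac{\partial A}{\mu(A)},\qquad \mathrm{NCut}(C)=\sum_{A\in C}\frac{\partial A}{\mathrm{vol}(A)}.$$

Up to a factor of two, WCut is the weighted ratio cut of [4], with the factors $\mu(x)\mu(y)$ absorbed into $w$. We write $\mathrm{OPT}$ for the minimum of the objective at hand over all $k$-clusterings.

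A *clustering function* $F$ returns a possibly random $k$-clustering $F(X,k)$ for every data set $X$ and every $1\le k\le |X|$.

## 3 Defining the price of locality

**Definition 1 (local).** *$F$ is* local *if, whenever a $k$-clustering of $X$ is divided into two families of clusters $C\ne\emptyset$ and $D$, with $U=\bigcup_{A\in C}A$,*

$$\Pr[F(X,k)=C\cup D]=\Pr[D\subseteq F(X,k)]\cdot\Pr[F(U,|C|)=C].\tag{1}$$

In words, once some output clusters are known, the others are distributed as a fresh run on the remaining points. For deterministic $F$ this is exactly the definition in [1]. Drawing one deterministic local function at random is a different notion, which we do not treat.

Suppose $z(A)>0$ depends only on the data inside $A$. The function that outputs a $k$-clustering $C$ with probability proportional to $\prod_{A\in C}z(A)$ satisfies (1). These are Hartigan's product partition models [8], conditioned on the number of clusters. Pointwise limits of local functions also satisfy (1).

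**Definition 2 (approximation ratio).** *For a given objective and $n\ge2$, let $\alpha_F(n)$ be the supremum of the expected objective value of $F(X,k)$ divided by $\mathrm{OPT}$, over all data sets and all $2\le k\le|X|\le n$. The* price of locality *is the infimum of $\alpha_F(n)$ over local $F$.*

## 4 Lower bounds for local clustering

Our main result applies to every local function.

**Theorem 1.** *Let $F$ be local.*

*(a) $\alpha_F(n)\ge (n-6)/8$ for WCut, and $\alpha_F(n)\ge(n-13)/16$ for NCut.*

*(b) If $F$ is deterministic, then $\alpha_F(n)\ge n-5$ for WCut, $\alpha_F(n)\ge (n-11)/2$ for NCut, and $\alpha_F(n)\ge\sqrt{n/8}-3/2$ for RCut.*

The idea is that isolating a light group costs the sum of its attachments to all other clusters. A local function must make the same decision when it sees only one of those attachments. We treat WCut and NCut together and return to RCut at the end.

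### 4.1 The data sets

Fix integers $m,t\ge1$. We use a graph $\Gamma$ whose vertices are called *atoms* and whose edges are called *links*. It has three components:

- two *blocks* $B_1$ and $B_2$, each a complete bipartite graph between $m$ *light* atoms and $t$ *heavy* atoms;
- two further heavy atoms $a_1,a_2$, linked only to each other.

A *star* consists of a heavy atom of a block and a possibly empty set of light atoms of that block, its *leaves*. Let $\ell(S)$ be the number of leaves of a star $S$. A set of atoms is *small* if it has at most $t+3$ heavy atoms.

For $\varepsilon>0$, give light atoms mass $\mu=1$ and heavy atoms mass $\mu=1/\varepsilon$. Two atoms have similarity $1$ if they are linked and $\varepsilon^2$ otherwise.

- For WCut, each atom is one point, and *cost* means WCut.
- For NCut, an atom of mass $\mu$ is a pair of points with similarity $\mu/(2\varepsilon^2)$. The similarity of two atoms is spread evenly over the four pairs of points. Here *cost* means $\varepsilon^{-2}\,\mathrm{NCut}$.

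A small set has at most $n_0$ points, where $n_0=2m+t+3$ for WCut and $n_0=2(2m+t+3)$ for NCut. We may assume that $\alpha=\alpha_F(n_0)$ is finite. Asymptotic notation in this section refers to $\varepsilon\to0$ with $m$ and $t$ fixed.

Let $U$ be a set of atoms. A clustering $C$ of $U$ that keeps every atom whole satisfies

$$\mathrm{cost}(C)=(1+O(\varepsilon^2))\sum_{A\in C}\frac{\#\{\text{links from }A\text{ to }U\setminus A\}+O(\varepsilon^2)}{\mu(A)}=O(1).\tag{2}$$

For NCut this follows from $\mathrm{vol}(A)=\mu(A)/\varepsilon^2+O(1)$. A clustering that splits an atom has a cluster with boundary $\Omega(\varepsilon^{-2})$ and volume $O(\varepsilon^{-3})$, so it costs $\Omega(1/\varepsilon)$. Hence, if $U$ is small and has at least $j$ atoms, $F(U,j)$ splits an atom with probability $O(\varepsilon)$.

There are finitely many such pairs $(U,j)$. Choose a sequence $\varepsilon\to0$ along which all their output distributions converge, and call the limits $\Phi(U,j)$. These are random clusterings of atoms, and they satisfy (1). From now on, $|U|$ counts atoms.

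### 4.2 The form of the output

**Lemma 1.** *Let $C$ be a nonempty subfamily of a clustering in the support of some $\Phi(U,j)$, and let $V$ be the union of $C$.*

*(i) If a link joins two clusters of $C$, then $\Gamma[V]$ has fewer than $|C|$ components.*

*(ii) If a link joins a cluster of $C$ with no heavy atom to another cluster of $C$, then $V$ has fewer than $|C|$ heavy atoms.*

*Proof.* By (1), $C$ is in the support of $\Phi(V,|C|)$. Since $\alpha$ is finite, the cost of $C$ as a clustering of $V$ stays within a bounded factor of the optimum along our sequence.

In (i), $C$ costs $\Omega(\varepsilon)$ by (2). If there were at least $|C|$ components, some $|C|$-clustering would cut no link and cost $O(\varepsilon^2)$.

In (ii), $C$ costs $\Omega(1)$. If there were at least $|C|$ heavy atoms, some $|C|$-clustering would have one in every cluster and cost $O(\varepsilon)$. ∎

**Lemma 2.** *Let $U\subseteq B_1\cup B_2$ have $h$ heavy atoms, $1\le h\le t+1$, and suppose every light atom of $U$ is linked to one of them. Then $\Phi(U,h)$ consists of $h$ stars. If $|U|>h$, then $\Phi(U,h+1)$ consists of $h$ stars and a single light atom, which we call* detached.

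*Proof.* Let $j\in\{h,h+1\}$ with $j\le|U|$. Take a clustering in the support of $\Phi(U\cup\{a_1,a_2\},j+2)$.

First, suppose that a cluster $H$ contains two heavy atoms. There are at least as many clusters as heavy atoms, so some cluster $Z$ contains none. It is linked to a cluster $H'$ with a heavy atom, possibly $H'=H$. The family $\{Z,H,H'\}$ has at least as many heavy atoms as clusters, contrary to Lemma 1(ii). So every cluster has at most one heavy atom.

In particular, $a_1$ and $a_2$ lie in different clusters. By Lemma 1(i), the union of these two clusters is connected in $\Gamma$. They are therefore $\{a_1\}$ and $\{a_2\}$.

For any other cluster $A$, Lemma 1(i) applied to $\{A,\{a_1\},\{a_2\}\}$ shows that $A$ is connected. Thus $A$ is a star or a single light atom, and exactly $h$ clusters are stars. Finally, (1) with $D=\{\{a_1\},\{a_2\}\}$ shows that the clusters inside $U$ are distributed as $\Phi(U,j)$. ∎

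### 4.3 Forcing the expensive choice

**Lemma 3.** *After possibly exchanging the blocks, there is a star $T\subseteq B_2$ with $\ell(T)\ge1$ such that the detached atom of $\Phi(B_1\cup T,t+2)$ lies in $B_1$ with probability*

$$\beta\ge\frac{m}{2m+t-1}.$$

*Proof.* For $b=1,2$, let $\pi_b$ be the distribution of $\Phi(B_b,t)$. Draw a clustering from $\pi_b$ and, independently, a uniform light atom of $B_b$. Let $\nu_b$ be the distribution of the star containing that atom.

For stars $S\subseteq B_1$ and $T\subseteq B_2$ that have leaves, let $\theta(S,T)$ be the probability that the detached atom of $\Phi(S\cup T,3)$ comes from $S$. Exchanging the blocks replaces $\theta$ by $1-\theta$. We may therefore assume that $\theta$ has mean at least $1/2$ under $\nu_1\times\nu_2$. Fix $T$ with

$$\mathbb E_{S\sim\nu_1}\,\theta(S,T)\ge1/2.$$

Write $\Psi=\Phi(B_1\cup T,t+2)$. If $\beta=1$ we are done, so assume $\beta<1$.

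Let $C$ be in the support of $\pi_1$, and let $S\in C$ have a leaf. The event $C\subseteq\Psi$ requires the detached atom to lie in $T$. Conditioning on the two clusters that then cover $T$, locality gives

$$\Pr[C\subseteq\Psi]=(1-\beta)\pi_1(C)>0.$$

Now condition instead on $C\setminus\{S\}\subseteq\Psi$. The other three clusters are distributed as $\Phi(S\cup T,3)$. With probability $1-\theta(S,T)$ they include $S$, and otherwise a leaf of $S$ is detached. Hence $\theta(S,T)<1$, and

$$\Pr\big[C\setminus\{S\}\subseteq\Psi\text{ and the detached atom is in }B_1\big]=(1-\beta)\,\pi_1(C)\,\frac{\theta(S,T)}{1-\theta(S,T)}.\tag{3}$$

Multiply (3) by $\ell(S)$ and sum over all such pairs $(C,S)$. The function $\theta/(1-\theta)$ is convex and increasing, so the right side sums to

$$(1-\beta)\,m\;\mathbb E_{S\sim\nu_1}\frac{\theta(S,T)}{1-\theta(S,T)}\ \ge\ (1-\beta)\,m.$$

For the left side, consider an outcome of $\Psi$ that divides $B_1$ into a detached atom $x$ and stars $S_1,\dots,S_t$. It is counted for $(C,S)$ only if $C\setminus\{S\}$ consists of all these stars but one, say $S_i$. In that case $S=S_i\cup\{x\}$. The total multiplier of this outcome is therefore at most

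$$\sum_{i=1}^t(\ell(S_i)+1)=m-1+t.$$

Thus $\beta(m+t-1)\ge(1-\beta)m$, which is the claim. ∎

*Proof of Theorem 1.* Consider $B_1\cup T$ with $k=t+2$. Detaching a leaf of $T$ and placing all other light atoms in stars costs $1+O(\varepsilon)$. Detaching an atom of $B_1$ costs at least $t-o(1)$, since that atom has $t$ links. Hence $\alpha\ge\beta t$.

For (a), take $t=2m$. Then $\beta>1/4$, so $\alpha>m/2$, with $n_0=4m+3$ for WCut and $n_0=8m+6$ for NCut.

For (b), take $m=1$. Since $\Phi$ is deterministic and $\beta>0$, we have $\beta=1$. So $\alpha\ge t$, with $n_0=t+5$ for WCut and $n_0=2t+10$ for NCut.

It remains to treat RCut for deterministic $F$, again with $m=1$. Let a light atom be one point, and let a heavy atom be $2t$ points with mutual similarity $1/\varepsilon$. Spread the similarities between atoms evenly, as before. Small sets have at most $n_0=2t(t+3)+2\le2(t+2)^2$ points. Suppose that $\alpha=\alpha_F(n_0)<t/2$.

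Formula (2) holds with heavy mass $2t$, and splitting an atom costs $\Omega(1/\varepsilon)$. So the construction of $\Phi$ and Lemma 1(i) are unchanged. Lemma 1(ii) was used only to exclude the family $\{Z,H,H'\}$ in Lemma 2, and we now exclude it directly.

When $m=1$, Lemma 3 invokes Lemma 2 only with $|U|=j+1$. In that case $H$ consists of two heavy atoms and every other cluster is a single atom. On its union, $\{Z,H,H'\}$ costs at least $1$. Separating the heavy atoms and joining $Z$ to a neighbor uses the same number of clusters and cuts at most two links. This costs at most $2/t+O(\varepsilon^2)$, which contradicts $\alpha<t/2$.

Lemma 3 therefore applies, and $F$ pays at least $t-o(1)$ on $B_1\cup T$. Detaching the leaf of $T$ instead costs at most $1+(2t-1)/(2t)+o(1)$, which is less than $2$ for small $\varepsilon$. This again contradicts $\alpha<t/2$.

In each case, take the largest $m$ or $t$ for which $n_0\le n$. If there is none, the stated bound follows from $\alpha_F(n)\ge1$. ∎

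**Remark.** Theorem 1 holds even if $F$ is defined only on Euclidean point sets of unrestricted dimension, with $w=e^{-d^2}$. For each $\varepsilon$, the proof uses subsets of a single data set. Multiplying its similarities by $e^{-K}$ preserves all ratios of costs and adds $K$ to every squared distance. For large $K$, these distances are a small relative perturbation of those of a regular simplex, so they are Euclidean.

## 5 Upper bounds from random forests

Let $\tau(A)$ be the sum, over spanning trees on $A$, of the product of their similarities. A single point has $\tau=1$. Throughout this section, $n=|X|$ and $2\le k\le n$.

### 5.1 Weighted ratio cut

**Theorem 2.** *The local randomized function given by $z(A)=\mu(A)\tau(A)$ has expected WCut at most $(n-k+1)\,\mathrm{OPT}$. Hence the price of locality for WCut, with randomized functions allowed, is $\Theta(n)$.*

Let $Z_j$ be the sum of $\prod_{A\in C}\mu(A)\tau(A)$ over $j$-clusterings $C$. Equivalently, $Z_j$ is the total weight of rooted spanning forests with $j$ trees. The weight of such a forest is the product of its edge similarities and its root masses.

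**Lemma 4.** *For $0\le i<k$, we have $Z_{k-i}\le Z_k\,\mathrm{OPT}^i/i!$.*

*Proof.* Let $L$ be the Laplacian of $w$ and let $Q=\mathrm{diag}(\mu)$. Let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $Q^{-1/2}LQ^{-1/2}$. The matrix-forest theorem (see [6, Theorem 3.1]) states that $\det(L+qQ)=\sum_jZ_jq^j$. Thus

$$Z_j=\det Q\cdot e_{n-j}(\lambda_1,\dots,\lambda_n),$$

where $e_r$ is the elementary symmetric polynomial of degree $r$.

A subset of $\{1,\dots,n\}$ of size $n-k+i$ has its $i$ smallest elements in $\{1,\dots,k\}$. Splitting these off gives

$$Z_{k-i}\le Z_k\,e_i(\lambda_1,\dots,\lambda_k)\le Z_k\,(\lambda_1+\dots+\lambda_k)^i/i!.$$

For the clusters $A$ of an optimal $k$-clustering, the vectors $Q^{1/2}\mathbf 1_A/\sqrt{\mu(A)}$ are orthonormal and have Rayleigh quotients $\partial A/\mu(A)$. By Ky Fan's principle, the sum of the Rayleigh quotients of $k$ orthonormal vectors is at least $\lambda_1+\dots+\lambda_k$. So $\lambda_1+\dots+\lambda_k\le\mathrm{OPT}$. ∎

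*Proof of Theorem 2.* We have

$$Z_k\cdot\mathbb E\,\mathrm{WCut}=\sum_C\sum_{A\in C}\partial A\cdot\tau(A)\prod_{B\in C\setminus\{A\}}\mu(B)\tau(B).$$

The right side enumerates forests with $k$ trees, all but one of them rooted, together with an edge leaving the unrooted tree. Adding that edge is a weight-preserving bijection onto rooted forests with $k-1$ trees and one marked edge. Such a forest has $n-k+1$ edges, so the sum equals $(n-k+1)Z_{k-1}$. Now apply Lemma 4 with $i=1$. The matching lower bound is Theorem 1(a). ∎

### 5.2 Normalized cut

Taking $\mu=\mathrm{vol}$ in Theorem 2 does not give a product function of the kind in Section 3, because $\mathrm{vol}(A)$ depends on points outside $A$. We use the internal volume $w(A,A)$ instead. Set $z(A)=w(A,A)\tau(A)$ for $|A|\ge2$ and $z(A)=\delta$ for single points. Let $F^*$ be the limit of the resulting functions as $\delta\to0$. Then $F^*$ is local.

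**Theorem 3.** *For NCut, the local randomized function $F^*$ satisfies $\alpha_{F^*}(n)=O(n\log n)$. On inputs with $\mathrm{OPT}\le1/(2n)$, its expected NCut is at most $2n\,\mathrm{OPT}$.*

Put $M=n\cdot\mathrm{OPT}$ and $\phi(A)=\partial A/\mathrm{vol}(A)$. Define $Z_j$ with the masses $\mu(x)=\mathrm{vol}(\{x\})$. Let $Y_j\le Z_j$ be the sum of $\prod_{A\in C}w(A,A)\tau(A)$ over $j$-clusterings $C$. We will bound the expected cost by $\log(Z_k/Y_k)$, so our task is to compare these two sums.

Consider maps $f:X\to X$ with no fixed point. Write

$$P(x,y)=\frac{w(x,y)}{\mu(x)},\qquad p(f)=\prod_xP(x,f(x)),\qquad\Delta=\prod_x\mu(x),$$

and let $\gamma(f)$ be the product of the lengths of the cycles of $f$.

In a rooted forest, let every non-root point to its parent, and let every root point to an arbitrary other point. This produces exactly the pairs $(f,R)$ in which the root set $R$ meets every cycle of $f$. Each root points into its own tree exactly when $R$ consists of one point from each cycle. Therefore

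$$\frac{Z_j}\Delta=\sum_fp(f)\,\#\{R:|R|=j,\ R\text{ meets every cycle of }f\},\qquad\frac{Y_j}\Delta=\sum_{f\text{ with }j\text{ cycles}}p(f)\gamma(f).$$

A set $R$ that meets every cycle can be chosen as one point on each cycle plus some further points. Hence

$$Z_k\le\sum_{i=0}^{k-1}\binom ni\,Y_{k-i}.\tag{4}$$

**Lemma 5.** *If $\mathrm{OPT}\le1/4$, then $Y_j\le\kappa Y_{j+1}$ for $1\le j<k$, where $\kappa=8n^8e^{40\sqrt M}$.*

*Proof.* We turn each map with $j$ cycles into a random map with $j+1$ cycles, and then bound the weight that any one map receives.

*Random pairs.* Let $A_1,\dots,A_k$ be an optimal clustering. For $u\in A_i$, let $\mathrm{out}(u)=\sum_{v\notin A_i}P(u,v)$. Define

$$A_i^\circ=\{u\in A_i:\mathrm{out}(u)\le8\phi(A_i)\}.$$

By Markov's inequality, $\mathrm{vol}(A_i\setminus A_i^\circ)\le\mathrm{vol}(A_i)/8$. Since $\phi(A_i)\le1/4$,

$$w(A_i^\circ,A_i^\circ)\ge w(A_i,A_i)-2\,\mathrm{vol}(A_i\setminus A_i^\circ)\ge\mathrm{vol}(A_i)/2.$$

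The Cauchy–Schwarz inequality then gives

$$\sum_{u,v\in A_i^\circ}P(u,v)P(v,u)\ge\frac{w(A_i^\circ,A_i^\circ)^2}{\mathrm{vol}(A_i^\circ)^2}\ge\frac14.$$

Independently for each $i$, choose an unordered pair $g_i=\{u,v\}\subseteq A_i^\circ$ with probability proportional to $P(u,v)P(v,u)$. This probability is at most $8P(u,v)P(v,u)$.

*Adding a cycle.* Let $f$ have $j<k$ cycles. Let $J$ be the set of $i$ such that $A_i$ contains no cycle of $f$. Call a cycle *crossing* if no single $A_i$ contains it. There are at most $j-(k-|J|)<|J|$ crossing cycles. On each of them, select an arc $a\to f(a)$ of largest similarity.

The selected arcs form a matching, and $\{g_i:i\in J\}$ is a larger matching. So some component of their union is an alternating path with $s+1$ pairs $g_i$ and $s$ selected arcs, for some $s\ge0$. Choose one such path by a fixed rule, and let $V$ be its vertex set. Each arc on the path joins two different clusters $A_i$.

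Every cycle of $f$ that meets $V$ is crossing, because $V\subseteq\bigcup_{i\in J}A_i$. These cycles are the $s$ that supply the arcs of the path, and at most two *further* cycles through its ends. The selected arc of a further cycle avoids $V$, since the path is a whole component.

Define $f'$ from $f$ by two kinds of change:

- make each pair $g_i$ on the path a 2-cycle;
- for each further cycle, with selected arc $a\to b$, set $f'(b)=a$.

This replaces $s$ cycles by $s+1$ cycles, and replaces each further cycle by a 2-cycle. Every changed point lies on one of the new 2-cycles, so no other cycle is created. Hence $f'$ has $j+1$ cycles.

We record three facts.

1. For each redirected point $b$ of a further cycle, $P(b,f(b))\le P(b,f'(b))$, by the choice of the selected arc.
2. We have $\gamma(f)\le\gamma(f')\,n^{s+2}/s!$. Indeed, for $s\ge1$ the lengths of $s$ disjoint cycles have product at most $(n/s)^s\le n^s/s!$.
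3. Each $A_i$ that meets $V$ contains at most three cycles of $f'$.

*Counting.* Fix a map $h$ with $j+1$ cycles. Consider a pair $(f,V)$ that can produce $f'=h$ using a path with $s$ arcs. For this to happen, the $s+1$ two-cycles of $h$ in $V$ must have been chosen as pairs $g_i$. That has probability at most $8^{s+1}\prod_{u\in V}P(u,h(u))$. By facts 1 and 2, this probability times $p(f)\gamma(f)$ is at most

$$p(h)\gamma(h)\cdot\frac{8^{s+1}n^{s+2}}{s!}\prod_{u\in V}P(u,f(u)).\tag{5}$$

For each $A_i$ that contains at most three cycles of $h$, take the points of $A_i^\circ$ that lie on 2-cycles of $h$ inside $A_i$. Let $W$ be the set of all these points. It depends only on $h$, and $V\subseteq W$ by fact 3. It has at most six points in each $A_i^\circ$, so $\sum_{u\in W}\mathrm{out}(u)\le48\,\mathrm{OPT}$.

We now sum the product over $V$ in (5) over all pairs $(f,V)$, with $h$ and $s$ fixed. Such a pair is determined by the following data.

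- The at most two points $b$ and their images under $f$. There are at most $n^4$ choices.
- The two ends of the path. There are at most $n^2$ choices.
- The set of $s$ tails of path arcs, which lie in $W$, and their images under $f$. Each image lies outside the cluster of its tail, so these factors sum to at most $(48\,\mathrm{OPT})^s/s!$. The tails, their images and the two ends determine $V$.
- The images under $f$ of the other points of $V$. These factors sum to at most $1$.

Summing (5) over $(f,V)$, $s$ and $h$ gives

$$Y_j\le Y_{j+1}\cdot8n^8\sum_{s\ge0}\frac{(384M)^s}{(s!)^2}\le Y_{j+1}\cdot8n^8e^{2\sqrt{384M}}\le\kappa Y_{j+1}.\qquad∎$$

*Proof of Theorem 3.* Every clustering has NCut at most $n$. If $\mathrm{OPT}>1/4$, the ratio is therefore at most $4n$. So assume $\mathrm{OPT}\le1/4$.

A single point has $\phi=1$, so an optimal clustering has no singleton cluster. Hence $Y_k>0$, and $F^*$ outputs $C$ with probability

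$$\frac1{Y_k}\prod_{A\in C}(1-\phi(A))\,\mathrm{vol}(A)\,\tau(A).$$

Jensen's inequality and $(1-\phi)e^\phi\le1$ give

$$\mathbb E\,\mathrm{NCut}\le\log\mathbb E\,e^{\mathrm{NCut}}\le\log(Z_k/Y_k).\tag{6}$$

Suppose first that $M\le1/2$. The ratio $Y_k/Z_k$ is the mean of $\prod_{A\in C}(1-\phi(A))$ under the distribution of Theorem 2 with our masses. This product is at least $1-\mathrm{NCut}(C)$, so Theorem 2 gives $Y_k/Z_k\ge1-M$. By (6), the expected NCut of $F^*$ is at most $-\log(1-M)\le2M$.

Now suppose that $M>1/2$, and put $r=2e\sqrt M$. By Lemma 4, a term of (4) with $i\ge r$ is at most

$$\frac{M^i}{(i!)^2}\,Z_k\le\Big(\frac{e^2M}{i^2}\Big)^iZ_k\le4^{-i}Z_k.$$

These terms total at most $Z_k/3$. Applying Lemma 5 to the remaining terms yields

$$\tfrac23Z_k\le Y_k\sum_{0\le i<r}(n\kappa)^i\le2(n\kappa)^rY_k.$$

By (6), the expected NCut is at most

$$\log3+r\log(n\kappa)=O(M+\sqrt M\log n)=O(M\log n).\qquad∎$$

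## 6 A quantitative taxonomy

One more upper bound completes the picture. The minimum $k$-cut maximizes $\sum_{A\in C}w(A,A)$. It is therefore local when ties are broken lexicographically by a fixed order on pairs of points. Each cut pair contributes between $4/n$ and $2$ times its similarity to RCut, so the minimum $k$-cut has ratio at most $n/2$ for RCut.

The table collects our bounds on the price of locality.

| Objective | Lower bound, all local functions | Lower bound, deterministic | Upper bound |
|---|---|---|---|
| Weighted ratio cut | $(n-6)/8$ | $n-5$ | $n-1$ (randomized) |
| Normalized cut | $(n-13)/16$ | $(n-11)/2$ | $O(n\log n)$ (randomized) |
| Ratio cut | not addressed | $\sqrt{n/8}-3/2$ | $n/2$ (deterministic) |

The non-locality recorded in [1] thus persists under every constant-factor approximation: for deterministic functions on all three objectives, and for randomized ones on the first two.

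Several questions remain open. We have not removed the logarithm for normalized cut or closed the gap for unweighted ratio cut. We have not matched the first two lower bounds with deterministic functions. Our hard instances also use a number of clusters that grows with $n$, so they do not determine the price of locality for a fixed $k$.
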